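\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\GG}{\mathcal G}
\newcommand{\DB}{\mathscr B}
\newcommand{\T}{\mathscr T}
\newcommand{\ep}{\varepsilon}
\renewcommand{\d}{\mathrm d}
\renewcommand{\Finv}{\breve F}
\newcommand{\Ginv}{\breve G}
\newcommand{\bl}{{\boldsymbol\lambda}}
\newcommand{\be}{{\boldsymbol\varepsilon}}
\newcommand{\Leb}{\mathrm{Leb}}

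\title{Robust distortion riskmetrics over Bregman--Wasserstein and transport balls without growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Vanduffel and Bernard (2026) derived a dual formula for the worst case of a distortion riskmetric over a Bregman--Wasserstein ball. They assume a generator of two-sided $p$-growth and a distortion function of bounded variation that is H\"older continuous at the endpoints. We remove these assumptions. Our formula holds for every generator on every interval and for every bounded Borel distortion function that is continuous at $0$ and $1$, provided that the risk of the reference distribution is finite. It extends to all transport costs that are submodular and convex in the first argument, and to intersections of such balls. Among continuous coercive costs that vanish only on the diagonal, we show that these are exactly the ones for which a duality gap never occurs. For Bregman--Wasserstein balls, we give necessary and sufficient conditions for the worst case to be finite and, at every radius, to be attained. Finite worst cases of upper semicontinuous distortion functions are always attained around references of finite dispersion if and only if the conjugate of the generator satisfies a doubling condition.
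\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a reference loss distribution $F$, a cost function $c\geq0$ and a radius $\ep>0$, and consider
\[
V_g(\ep)=\sup\big\{H_g(G):\ \T_c(G,F)\leq\ep\big\}.
\]
Here $\T_c$ is the optimal transport cost, and $H_g$ is the distortion riskmetric associated with a function $g$ on $[0,1]$, such as Value-at-Risk, Expected Shortfall or the Gini deviation. If $c$ is the Bregman divergence of a convex generator $\phi$, then $\T_c$ is the Bregman--Wasserstein divergence $\DB_\phi$. The cost $|x-y|^p$ leads to $p$-Wasserstein balls.

For absolutely continuous $g$, problems of this type were solved by \citet{BPV} for $2$-Wasserstein balls with moment constraints, and by \citet{PV} and \citet{TP} for Bregman--Wasserstein balls. Two recent papers allow $g$ to be of bounded variation. \citet{LWW} treat $p$-Wasserstein balls. They give a dual formula for absolutely continuous $g$, and they obtain the general value as a limit of regularized problems when $\int\min(t,1-t)^{-1/p}\,|\d g|(t)<\infty$. The result closest to ours is Theorem~3.1 of \citet{LVB}. It provides a one-dimensional dual formula for Bregman--Wasserstein balls and describes the maximizer when a positive multiplier makes the constraint binding. It assumes that, for some $p>1$ and $\nu>1/p$, $F$ has a finite $p$-th moment and
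\begin{gather}
a_\phi|x|^p-b_\phi\leq\phi(x)\leq A_\phi(1+|x|^p),\qquad x\in\R,\quad a_\phi>0,\label{eq:growth}\\
|g(t)|+|g(1-t)-g(1)|=O(t^\nu),\qquad t\downarrow0.\label{eq:holder}
\end{gather}
As these authors point out, \eqref{eq:holder} is not necessary, and \eqref{eq:growth} rules out both $\phi(x)=e^x$ and the gamma-deviance generator $\phi(x)=-\log x$ of their application. A second theorem of theirs covers further generators for absolutely continuous, monotone $g$, under hypotheses on the candidate solutions that the gamma deviance does not meet. They also leave open whether their bounds on Value-at-Risk over an intersection of two balls are sharp.

Our first contribution is a dual formula that needs no growth, moment, bounded-variation or H\"older assumption (Theorem~\ref{thm:main}). It holds for every cost that is submodular and convex in its first argument, and so covers the settings of both papers. The dual function is the integral of a scalar maximum. It yields an exact test for finiteness and involves no regularization.

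Our second contribution settles attainment at every radius for strictly convex costs (Theorem~\ref{thm:attain}). Without \eqref{eq:growth} there is an additional regime: beyond a critical radius the value is affine and increasing in $\ep$, and no worst-case distribution exists, even for a spectral risk measure. Theorem~\ref{thm:orlicz} identifies the generators for which this happens by a doubling condition. It also turns the finiteness test into an integrability condition on the least concave majorant $\overline g$ of $g$. Under \eqref{eq:growth}, the sharp replacement for \eqref{eq:holder} is $\overline g'\in L^{p/(p-1)}(0,1)$.

Our third contribution is a converse (Theorem~\ref{thm:converse}). If a continuous coercive cost that vanishes only on the diagonal is not submodular, or not convex in its first argument, then there is a duality gap. The gap already appears for a reference with at most two atoms and a combination of at most two quantiles. This is unlike the case of worst-case expectations, where duality holds for all such costs \citep{BM}.

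Our fourth contribution extends the dual formula to intersections of balls with different costs and references (Theorem~\ref{thm:inter}). As a consequence, the limiting Value-at-Risk bounds of \citet{LVB} are sharp (Corollary~\ref{cor:VaR}).

We optimize the survival probability separately at each loss level. This device is not new. For concave distortion functions, it is used by \citet{BJ} with Wasserstein distances and by \citet{JZZ} with Bregman--Wasserstein divergences of bounded losses. It is also familiar in isotonic regression \citep{JMZ}, and the monotonicity of the pointwise maximizers is an instance of the argument of \citet{Topkis}. What we add is a gluing construction that makes the device exact without concavity, compactness or the existence of a maximizer. Shape constraints, which \citet{LVB} also study, are not treated here.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:single} deals with one ball and Section~\ref{sec:inter} with intersections. Section~\ref{sec:appl} contains examples, and the appendix contains all proofs.

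\section{Preliminaries}\label{sec:prelim}

Let $I\subseteq\R$ be an interval with nonempty interior $J=(a,b)$, and let $\M(I)$ be the set of all cdfs of $I$-valued random variables. For $G\in\M(I)$, we write $S_G:=1-G$ for the survival function and $\Ginv$, $\Ginv_+$ for the left and right quantile functions. Thus
\begin{equation}\label{eq:galois}
\Ginv(1-s)>x\iff s<S_G(x),\qquad 0<s<1,\ x\in\R .
\end{equation}

Let $\GG$ be the set of bounded Borel functions $g:[0,1]\to\R$ that are continuous at $0$ and $1$ and satisfy $g(0)=0$. For $g\in\GG$, the \emph{distortion riskmetric} is
\begin{equation}\label{eq:H}
H_g(G):=\int_\R\big(g(S_G(x))-g(1)\Id_{\{x<0\}}\big)\,\d x .
\end{equation}
We set $H_g(G):=-\infty$ if the negative part of the integrand is not integrable. This convention does not affect any worst-case value: when that value is finite, the positive part is integrable throughout the ball (see \eqref{eq:weak}). The upper semicontinuous envelope $\hat g(t):=\lim_{r\downarrow0}\sup_{|s-t|<r}g(s)$ belongs to $\GG$ and agrees with $g$ at $0$ and $1$. So does the least concave majorant $\overline g$, because for each $r>0$ there is a $C$ with $g(t)\leq r+Ct$ and $g(t)\leq g(1)+r+C(1-t)$. In particular, $\overline g$ is absolutely continuous.

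\begin{definition}\label{def:cost}
Let $J\subseteq I_0\subseteq I$. A cost $c:I\times I_0\to[0,\infty)$ with $c(y,y)=0$ for $y\in I_0$ is \emph{admissible} if
\begin{enumerate}[label=(\alph*)]
\item $c(\cdot,y)$ is convex and continuous on $I$ for every $y\in I_0$;
\item $c$ is submodular, i.e., the right derivative $c'(x,y)$ with respect to $x\in J$ is non-increasing in $y$.
\end{enumerate}
It is \emph{regular} if, in addition, each $c(\cdot,y)$ is strictly convex and tends to $\infty$ at every endpoint of $J$ that is not in $I$.
\end{definition}

A \emph{generator} is a differentiable, strictly convex function $\phi$ on $J$. Its Bregman divergence $B_\phi(x,y):=\phi(x)-\phi(y)-\phi'(y)(x-y)$ is a regular cost, where $I_0:=J$ and $I$ consists of $J$ and the finite endpoints at which $\phi$ has a finite limit. The cost $|x-y|^p$ is admissible on every interval for $p\geq1$, and regular on every closed interval for $p>1$.

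For $G\in\M(I)$ and a reference $F\in\M(I_0)$, let $\T_c(G,F)$ be the infimum of $\E[c(X,Y)]$ over all couplings with $X\sim G$ and $Y\sim F$. For $c=B_\phi$ we write $\DB_\phi(G,F)$. The \emph{level cost} is
\begin{equation}\label{eq:kappa}
\kappa(x,t):=\int_{S_F(x)}^t c'\big(x,\Finv(1-s)\big)\,\d s,\qquad x\in J,\ 0\leq t\leq1 .
\end{equation}
It is the price of changing the probability of a loss above $x$ from $S_F(x)$ to $t$. Survival-function representations like the one below appear, in special cases, in \citet{BJ} and \citet[Lemma~2.1]{JZZ}.

\begin{lemma}\label{lem:level}
Let $c$ be admissible and $F\in\M(I_0)$.
\begin{enumerate}[label=(\roman*)]
\item $\kappa(x,\cdot)$ is a continuous map from $[0,1]$ to $[0,\infty]$. It is finite on $(0,1)$, non-increasing on $[0,S_F(x)]$ and non-decreasing on $[S_F(x),1]$. For $0<t<1$, $\kappa(\cdot,t)$ is integrable over every compact subinterval of $I$.
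\item For every $G\in\M(I)$,
\[
\T_c(G,F)=\int_0^1c\big(\Ginv(u),\Finv(u)\big)\,\d u=\int_J\kappa\big(x,S_G(x)\big)\,\d x .
\]
\end{enumerate}
\end{lemma}

\section{Worst-case distortion riskmetrics}\label{sec:single}

In Sections~\ref{sec:general} and~\ref{sec:bregman}, $c$ is admissible, $F\in\M(I_0)$, $g\in\GG$ and $H_g(F)$ is finite. The supremum $V_g(\ep)$ is taken over the ball $\M_\ep:=\{G\in\M(I):\T_c(G,F)\leq\ep\}$, with $\ep>0$. The best-case value is $-V_{-g}(\ep)$.

\subsection{General distortion riskmetrics}\label{sec:general}

For $\lambda\geq0$ and $x\in J$, and with $0\cdot\infty:=0$, put
\begin{align}
w_\lambda(x)&:=\sup_{0<t<1}\big\{g(t)-\lambda\kappa(x,t)\big\}=\max_{0\leq t\leq1}\big\{\hat g(t)-\lambda\kappa(x,t)\big\},\label{eq:w}\\
W(\lambda)&:=H_g(F)+\int_J\big(w_\lambda(x)-g(S_F(x))\big)\,\d x.\label{eq:W}
\end{align}
The two expressions in \eqref{eq:w} agree by Lemma~\ref{lem:level}(i). The integrand in \eqref{eq:W} is non-negative and non-increasing in $\lambda$. The \emph{critical multiplier} is
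\[
\bar\lambda:=\inf\{\lambda\geq0:W(\lambda)<\infty\}\in[0,\infty].
\]

\begin{theorem}[Worst-case value on a single ball]\label{thm:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $\lambda\geq0$, $W(\lambda)$ is the supremum of $H_g(G)-\lambda\T_c(G,F)$ over all $G\in\M(I)$ with $\T_c(G,F)<\infty$. For every $\ep>0$,
\begin{equation}\label{eq:dual}
V_g(\ep)=V_{\hat g}(\ep)=\min_{\lambda\geq0}\big\{\lambda\ep+W(\lambda)\big\}.
\end{equation}
In particular, $V_g(\ep)<\infty$ if and only if $\bar\lambda<\infty$.
\item Let $V_g(\ep)<\infty$ and let $\lambda^*$ attain the minimum in \eqref{eq:dual}. Then $G\in\M_\ep$ maximizes $H_g$ if and only if $\lambda^*(\ep-\T_c(G,F))=0$ and
\[
g(S_G(x))-\lambda^*\kappa(x,S_G(x))=w_{\lambda^*}(x)\qquad\text{for a.e. }x\in J.
\]
\end{enumerate}
\end{theorem}

Since $W$ depends on $I$ only through $J$, the value for a Bregman--Wasserstein ball is the same whether or not mass is allowed at the endpoints of $J$.

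For the next three results, let $c$ be regular and $\bar\lambda<\infty$. For $\lambda>0$, let $\sigma_\lambda(x)$ be the largest $t$ attaining the maximum in \eqref{eq:w}, and put
\[
d(\lambda):=\int_J\kappa\big(x,\sigma_\lambda(x)\big)\,\d x .
\]

\begin{proposition}[Multipliers]\label{prop:mult}
For $\lambda>0$, $\sigma_\lambda$ is non-increasing, and $\sigma_\lambda(x)$ is the only maximizer in \eqref{eq:w} for all but countably many $x$. If $d(\lambda)<\infty$, there is a unique $G_\lambda\in\M(I)$ with $S_{G_\lambda}=\sigma_\lambda$ a.e.\ on $J$, and $\T_c(G_\lambda,F)=d(\lambda)$. The function $d$ is non-increasing and right-continuous on $(0,\infty)$. It is finite and continuous on $(\bar\lambda,\infty)$, and $d(\lambda)\to0$ as $\lambda\to\infty$.
\end{proposition}

We call $\bar\ep:=\lim_{\lambda\downarrow\bar\lambda}d(\lambda)\in[0,\infty]$ the \emph{critical radius}. With $\inf\emptyset:=\infty$, we also put
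\[
Z:=\{t\in[0,1]:g(t)=\sup g\},\qquad \ep_Z:=\int_J\inf_{t\in Z}\kappa(x,t)\,\d x .
\]

\begin{theorem}[Attainment]\label{thm:attain}
Let $c$ be regular, $\bar\lambda<\infty$ and $\ep>0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\ep<\bar\ep$, or that $\ep=\bar\ep$ and $\bar\lambda>0$. Then $d(\lambda^*)=\ep$ for some $\lambda^*>0$. For any such $\lambda^*$, $V_g(\ep)=\lambda^*\ep+W(\lambda^*)$ and $G_{\lambda^*}$ is the only maximizer of $H_{\hat g}$ on $\M_\ep$. The value $V_g(\ep)$ is attained, and then only by $G_{\lambda^*}$, if and only if
\begin{equation}\label{eq:attain}
g\big(\sigma_{\lambda^*}(x)\big)=\hat g\big(\sigma_{\lambda^*}(x)\big)\qquad\text{for a.e. }x\in J.
\end{equation}
\item Suppose that $\ep>\bar\ep$ and $\bar\lambda>0$. Then $V_g(\ep)=\bar\lambda\ep+W(\bar\lambda)$, and neither $V_g(\ep)$ nor $V_{\hat g}(\ep)$ is attained.
\item Suppose that $\ep\geq\bar\ep$ and $\bar\lambda=0$. Then $V_g(\ep)=W(0)$. It is attained if and only if either $\ep>\ep_Z$, or $\ep=\ep_Z$ and $\inf_{t\in Z}\kappa(x,t)$ is attained for a.e.\ $x\in J$. If $g$ is upper semicontinuous, then $\ep_Z=\bar\ep$ and $V_g(\ep)$ is attained.
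\end{enumerate}
\end{theorem}

\begin{proposition}[Stability]\label{prop:stab}
Consider case (i) of Theorem~\ref{thm:attain}, or case (ii) with $\lambda^*:=\bar\lambda$. If $G_n\in\M_\ep$ and $H_g(G_n)\to V_g(\ep)$, then $G_n\to G_{\lambda^*}$ weakly and $\T_c(G_n,F)\to\ep$. In case (i), moreover, $c(\Ginv_n,\Finv)\to c(\Ginv_{\lambda^*},\Finv)$ in $L^1(0,1)$.
\end{proposition}

In case (ii), all maximizing sequences thus have the same limit, whatever the radius, and the part $\ep-\bar\ep$ of the budget is lost in the limit.

\begin{remark}[The $1$-Wasserstein ball]
For $c(x,y)=|x-y|$ we have $\kappa(x,t)=|t-S_F(x)|$. Let $g^{[\lambda]}(s):=\sup_t\{g(t)-\lambda|t-s|\}$ be the smallest $\lambda$-Lipschitz majorant of $g$. Then \eqref{eq:dual} reads
\[
V_g(\ep)=H_g(F)+\min_{\lambda\geq0}\Big\{\lambda\ep+\int_J\big(g^{[\lambda]}-g\big)\big(S_F(x)\big)\,\d x\Big\}.
\]
This holds with or without a constraint on the support.
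\end{remark}

\subsection{Bregman--Wasserstein balls}\label{sec:bregman}

Let $c=B_\phi$ for an arbitrary generator $\phi$. Let $\psi:\R\to[a,b]$ be the inverse of $\phi'$, extended by $\psi(z):=a$ for $z\leq\inf\phi'$ and $\psi(z):=b$ for $z\geq\sup\phi'$. For $\lambda>0$, let $\overline g_\lambda$ be the least concave majorant on $(0,1)$ of
\[
g_\lambda(t):=g(t)+\lambda\int_{1/2}^t\phi'\big(\Finv(1-s)\big)\,\d s,
\]
and put $Q_\lambda(u):=\psi\big(\lambda^{-1}\partial_+\overline g_\lambda(1-u)\big)$ for $0<u<1$. This is the candidate of \citet{LVB}, except that $\psi$ is extended and the integral starts at $1/2$, so that $\phi'(\Finv)$ need not be integrable.

\begin{proposition}\label{prop:quantile}
For $\lambda>0$, $\sigma_\lambda(x)=\Leb\{Q_\lambda>x\}$ for a.e.\ $x\in J$. Hence $\Ginv_\lambda=Q_\lambda$ whenever $d(\lambda)<\infty$.
\end{proposition}

Under a moment condition, the test for finiteness does not involve $F$. Fix $x_0\in J$ and let
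\[
\Psi(z):=\sup_{x\in J}\big\{z(x-x_0)-B_\phi(x,x_0)\big\}\in[0,\infty],\qquad z\in\R .
\]
The condition, which holds for every $F$ with compact support in $J$, is
\begin{equation}\label{eq:moment}
\int_0^1\Psi\Big(\theta\big(\phi'(\Finv(u))-\phi'(x_0)\big)\Big)\,\d u<\infty\qquad\text{for some }\theta>1 .
\end{equation}

\begin{theorem}[Finiteness and existence]\label{thm:orlicz}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Assume \eqref{eq:moment}. Then $V_g(\ep)<\infty$ if and only if $\int_0^1\Psi(\tau\overline g'(t))\,\d t<\infty$ for some $\tau>0$, and $\bar\lambda=0$ if and only if this holds for all $\tau>0$.
\item The following properties of $\phi$ are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There is a $C<\infty$ such that $\Psi(2z)\leq C(1+\Psi(z))$ for all $z\in\R$.
\item For every $F\in\M(J)$ of finite dispersion, i.e., with $\DB_\phi(\delta_{x_0},F)<\infty$, every upper semicontinuous $g\in\GG$ with $H_g(F)$ finite and every $\ep>0$, the value $V_g(\ep)$ is attained if it is finite.
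\item Statement (b) holds for $F=\delta_{x_0}$ and all concave, monotone $g\in\GG$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Condition (a) places no upper bound on the growth of $\phi$. It holds for $\phi(x)=\cosh x$, for instance, and fails for $e^x$, $x\log x$ and $-\log x$.

\begin{corollary}\label{cor:examples}
Let $Y\sim F$.
\begin{enumerate}[label=(\roman*)]
\item Assume \eqref{eq:growth} and $\E|Y|^p<\infty$. Then $V_g(\ep)<\infty$ if and only if $\overline g'\in L^{p/(p-1)}(0,1)$. In that case $\bar\lambda=0$, and $\bar\ep=\infty$ unless $g(1)=0$ and $g\leq0$.
\item Let $\phi(x)=e^x$, and let $Y$ be bounded below with $\E[Ye^Y]<\infty$. Then $V_g(\ep)<\infty$ if and only if $\overline g'$ is bounded below and $|\overline g'|\log(1+|\overline g'|)$ is integrable.
\item Let $\phi(x)=x\log x$, $\E|\log Y|<\infty$ and $\E[Y^\theta]<\infty$ for some $\theta>1$. Then $V_g(\ep)<\infty$ if and only if $\exp(\tau\overline g')$ is integrable for some $\tau>0$.
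\item Let $\phi(x)=-\log x$, with no moment condition on $Y>0$, and let $A(t):=\int_{1-t}^1\d u/\Finv(u)$. Then
\[
\bar\lambda=\sup_{0<t<1}\frac{\max\{g(t),0\}}{A(t)},
\]
and $V_g(\ep)<\infty$ if and only if this supremum is finite.
\end{enumerate}
\end{corollary}

\begin{remark}[Relation to \citealp{LVB}]
Under the assumptions of their Theorem~3.1, the value is finite, so that $\bar\lambda=0$ by Corollary~\ref{cor:examples}(i) and case (ii) of Theorem~\ref{thm:attain} does not occur. Their dual function is also the supremum of the Lagrangian and therefore equals \eqref{eq:W}. If $g$ has bounded variation, the set $\{g<\hat g\}$ is countable, and \eqref{eq:attain} becomes their condition that $\Ginv_{\lambda^*}$ has no jump at $1-t$ for $t$ in this set. In case (iii), they show by an example that attainment may fail. There, $\phi(x)=x^2/2$, $F$ is uniform on $\{0,1\}$ and $Z=\{0,1\}$. Our criterion gives $\ep_Z=\frac12\int_0^1\min(x,1-x)\,\d x=\frac18$, which is the threshold they compute.
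\end{remark}

\subsection{Necessity of the conditions on the cost}\label{sec:converse}

The quantities $\T_c$ and $V_g$ make sense for any non-negative continuous cost. The next result shows that Definition~\ref{def:cost} marks the limit of Lagrangian duality for distortion riskmetrics.

\begin{theorem}[Costs without duality gap]\label{thm:converse}
Let $c:\R^2\to[0,\infty)$ be continuous and vanish exactly on the diagonal, and let $c(x,y)\to\infty$ as $|x|\to\infty$ for every $y$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $c$ is admissible, i.e., convex in its first argument and submodular.
\item For all $\ep>0$, $F\in\M(\R)$ and $g\in\GG$ with $H_g(F)$ finite,
\[
V_g(\ep)=\inf_{\lambda\geq0}\ \sup_{G:\,\T_c(G,F)<\infty}\big\{H_g(G)+\lambda\big(\ep-\T_c(G,F)\big)\big\}.
\]
\item $V_g$ is concave on $(0,\infty)$ whenever $F$ is supported on at most two points and $g\in\GG$ is a monotone step function with at most two jumps.
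\end{enumerate}
\end{theorem}

For example, the weighted cost $(x-y)^2/(1+y^2)$ is not submodular, and the reversed Bregman divergence $B_\phi(y,x)$ with $\phi(x)=x^4$ is not convex in $x$. Both therefore produce duality gaps.

\section{Intersections of transport balls}\label{sec:inter}

Let $c_1,\ldots,c_m$ be admissible costs on the same interval $I$, with references $F_i$, level costs $\kappa_i$ and radii $\ep_i>0$. Write $D_i(G):=\T_{c_i}(G,F_i)$, and let $V_g(\be)$ be the supremum of $H_g$ over
\[
\M_\be:=\{G\in\M(I):D_i(G)\leq\ep_i,\ i=1,\ldots,m\}.
\]
We assume that some $G_0\in\M(I)$ satisfies $D_i(G_0)<\ep_i$ for all $i$ and that $H_g(G_0)$ is finite. For $\bl\in[0,\infty)^m$, put $\kappa_\bl:=\sum_i\lambda_i\kappa_i$ and
\[
w_\bl(x):=\sup_{0<t<1}\{g(t)-\kappa_\bl(x,t)\},\qquad W(\bl):=H_g(G_0)+\int_J\big(w_\bl(x)-g(S_{G_0}(x))\big)\,\d x .
\]

\begin{theorem}[Worst-case value on an intersection]\label{thm:inter}
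Let $g\in\GG$.
\begin{enumerate}[label=(\roman*)]
\item $W(\bl)$ is the supremum of $H_g(G)-\sum_i\lambda_iD_i(G)$ over all $G\in\M(I)$ for which every $D_i(G)$ is finite, and
\[
V_g(\be)=V_{\hat g}(\be)=\min_{\bl\in[0,\infty)^m}\big\{\bl\cdot\be+W(\bl)\big\}.
\]
\item Let $V_g(\be)<\infty$ and let $\bl^*$ attain the minimum. Then $G\in\M_\be$ maximizes $H_g$ if and only if $\lambda_i^*(\ep_i-D_i(G))=0$ for all $i$ and $g(S_G(x))-\kappa_{\bl^*}(x,S_G(x))=w_{\bl^*}(x)$ for a.e.\ $x\in J$. If $\lambda_i^*>0$ for some $i$ for which $c_i$ is strictly convex in its first argument, there is at most one maximizer.
\end{enumerate}
\end{theorem}

For different references, \citet[Section~4.2]{LVB} characterize the maximizer when $g$ is absolutely continuous. Theorem~\ref{thm:inter} also applies to Value-at-Risk. Write $\mathrm{RVaR}_{\alpha,\beta}(G):=(\beta-\alpha)^{-1}\int_\alpha^\beta\Ginv(u)\,\d u$.

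\begin{corollary}[Value-at-Risk]\label{cor:VaR}
Suppose that some $G_0\in\M(I)$ satisfies $D_i(G_0)<\ep_i$ for all $i$. Then, for $0<\alpha<1$,
\begin{align*}
\sup_{G\in\M_\be}\Ginv(\alpha)&=\sup_{G\in\M_\be}\Ginv_+(\alpha)=\lim_{h\downarrow0}\sup_{G\in\M_\be}\mathrm{RVaR}_{\alpha,\alpha+h}(G),\\
\inf_{G\in\M_\be}\Ginv(\alpha)&=\inf_{G\in\M_\be}\Ginv_+(\alpha)=\lim_{h\downarrow0}\inf_{G\in\M_\be}\mathrm{RVaR}_{\alpha-h,\alpha}(G).
\end{align*}
\end{corollary}

\section{Applications}\label{sec:appl}

\subsection{Example 1: a spectral risk measure without a worst case}

Take $\phi(x)=-\log x$, $F=\delta_1$ and $g(t)=3t-2t^{3/2}$. This $g$ is increasing, concave and continuously differentiable with $g(1)=1$, so that $H_g$ is a spectral risk measure. Corollary~\ref{cor:examples}(iv) gives $\bar\lambda=3$, and Proposition~\ref{prop:quantile} gives
\[
Q_\lambda(u)=\frac1{1-g'(1-u)/\lambda}\quad\text{for }\lambda\geq3,\qquad Q_3(u)=(1-u)^{-1/2}.
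\]
Hence $\bar\ep=\int_0^1(t^{-1/2}-1+\frac12\log t)\,\d t=\frac12$ and $H_g(G_3)=3$. The worst-case distribution is bounded for $\ep<\frac12$. At $\ep=\frac12$ it is a Pareto distribution with infinite variance. For $\ep>\frac12$ it does not exist, and $V_g(\ep)=3\ep+\frac32$.

\subsection{Example 2: borderline tail weights}

Take $\phi(x)=x^2$, a bounded reference and $g(t)=\sqrt t\,(\log(e/t))^{-\beta}$ with $\beta>0$. Near $0$, $g$ is concave with $g'(t)\sim\frac12t^{-1/2}(\log(1/t))^{-\beta}\to\infty$, so that $\overline g=g$ on a neighbourhood of $0$. Elsewhere $\overline g'$ is bounded. By Corollary~\ref{cor:examples}(i) and Theorem~\ref{thm:attain}(i), the worst case is finite exactly when $\beta>1/2$, and it is then attained by a unique distribution. Condition \eqref{eq:holder} fails for every $\beta$, and the endpoint condition of the regularization theorem of \citet{LWW} requires $\beta>1$.

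\subsection{Example 3: the consensus model}

In \citet[Section~5.1]{LVB}, a regulator uses a gamma-deviance ball around an Inverse Weibull distribution with tail index $k=4.423$. Here $A(t)$ is of order $t^{1+1/k}$ as $t\downarrow0$. By Corollary~\ref{cor:examples}(iv), a distortion risk measure has a finite worst case over this ball exactly when $g(t)=O(t^{1+1/k})$.

The authors intersect this ball with a $2$-Wasserstein ball around a Gamma distribution and exhibit a strictly feasible distribution. They bound $\mathrm{VaR}_{0.995}$ over the intersection by Range Value-at-Risk on shrinking intervals, and report the result as an outer bound. Corollary~\ref{cor:VaR}, with $I=(0,\infty)$, shows that the limits of this procedure are the exact bounds. We have not recomputed their numerical values.

\appendix
\section{Proofs}

We write $q(s):=\Finv(1-s)$ and $q_i(s):=\Finv_i(1-s)$. The letter $C$ denotes finite constants, not always the same. Theorem~\ref{thm:main} is the case $m=1$, $G_0=F$ of Theorem~\ref{thm:inter}, so we prove the latter first.

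\subsection{Preliminary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
The function $c'$ is right-continuous in $x$ and monotone in $y$, hence Borel. As $c(\cdot,y)$ is convex and minimal at $y$, we have $c'(x,y)\geq0$ for $x\geq y$ and $c'(x,y)\leq0$ for $x<y$.

(i) By submodularity and \eqref{eq:galois}, $s\mapsto c'(x,q(s))$ is finite and non-decreasing on $(0,1)$, non-positive for $s<S_F(x)$ and non-negative for $s\geq S_F(x)$. This gives the sign, monotonicity and continuity of $\kappa(x,\cdot)$, as well as $\kappa(x,t)\leq|c'(x,q(t))|$ for $0<t<1$. Integrability follows from $\int_{x_-}^{x_+}|c'(x,y)|\,\d x\leq c(x_-,y)+c(x_+,y)$ for $x_-<x_+$ in $I$.

(ii) For a coupling $(X,Y)$, let $E_x$ be the symmetric difference of $\{X>x\}$ and $\{Y>x\}$. Then $c(X,Y)=\int_J|c'(x,Y)|\Id_{E_x}\,\d x$, and by Tonelli's theorem
\[
\E[c(X,Y)]=\int_J\E\big[|c'(x,Y)|\Id_{E_x}\big]\,\d x .
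\]
Fix $x$ and let $t:=S_G(x)$. If $t\geq S_F(x)$, then $E_x$ contains the event $\{Y\leq x<X\}$, which has probability at least $t-S_F(x)$. On $\{Y\leq x\}$, $|c'(x,Y)|$ is a non-increasing function of $Y$. Its integral over this event is therefore at least its integral over the part of $\{Y\leq x\}$ of probability $t-S_F(x)$ on which $Y$ is largest, and the latter is $\kappa(x,t)$. The case $t<S_F(x)$ is symmetric. For the comonotonic coupling, \eqref{eq:galois} gives equality for every $x$.
\end{proof}

\begin{lemma}\label{lem:exchange}
In the setting of Section~\ref{sec:inter}, let $f:[0,1]\to[-\infty,\infty)$ be upper semicontinuous. Let $J_f$ be the set of $x\in J$ at which the maximum of $f-\kappa_\bl(x,\cdot)$ is finite. Then the largest maximizer is non-increasing in $x\in J_f$. If some $c_i$ with $\lambda_i>0$ is strictly convex in its first argument, the maximizer is unique for all but countably many $x\in J_f$.
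\end{lemma}

\begin{proof}
Put $k(x,s):=\sum_i\lambda_ic_i'(x,q_i(s))$, which is non-decreasing in $x$. Let $t$ and $t'$ be maximizers at points $x<x'$ of $J_f$, and suppose that $t<t'$. The numbers $f(t)$, $f(t')$, $\kappa_\bl(x,t)$ and $\kappa_\bl(x',t')$ are finite. Hence the following integrals exist, and optimality gives
\[
\int_t^{t'}k(x',s)\,\d s\leq f(t')-f(t)\leq\int_t^{t'}k(x,s)\,\d s .
\]
Since $k(x,\cdot)\leq k(x',\cdot)$, both inequalities are equalities. So $t'$ is also a maximizer at $x$, which proves the first claim. In the strictly convex case, $k(x,\cdot)<k(x',\cdot)$, so that $t<t'$ is impossible. The open intervals between the smallest and the largest maximizer are then disjoint for different $x$, and only countably many of them are nonempty.
\end{proof}

\begin{lemma}\label{lem:proper}
Let $c$ be regular. Let $\sigma:J\to[0,1]$ be non-increasing on a set of full measure, with $\int_J\kappa(x,\sigma(x))\,\d x<\infty$. Then $\sigma=S_G$ a.e.\ on $J$ for a unique $G\in\M(I)$.
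\end{lemma}

\begin{proof}
After a change on a null set, $\sigma$ is non-increasing and right-continuous. Suppose that $b\notin I$ and $t:=\sigma(b-)>0$. Then $\kappa(x,\sigma(x))\geq\int_0^tc'(x,q(s))\Id_{\{q(s)\leq x\}}\,\d s$. The integral of the right-hand side over $J$ is $\int_0^tc(b-,q(s))\,\d s=\infty$, a contradiction. So $\sigma(b-)=0$ if $b\notin I$, and in the same way $\sigma(a+)=1$ if $a\notin I$. The required $G$ equals $1-\sigma$ on $J$ and has masses $1-\sigma(a+)$ at $a$ and $\sigma(b-)$ at $b$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and of the results in Section~\ref{sec:inter}}

\begin{proof}[Proof of Theorems~\ref{thm:inter} and~\ref{thm:main}]
Write $S_0:=S_{G_0}$, $D:=(D_1,\ldots,D_m)$ and $\ell(x,t):=g(t)-\kappa_\bl(x,t)$. Let $\mathcal X$ be the set of $G\in\M(I)$ for which $H_g(G)$ and all $D_i(G)$ are finite.

Every $R\subseteq(0,1)$ has a countable subset $R'$ such that $\{(t,g(t)):t\in R'\}$ is dense in $\{(t,g(t)):t\in R\}$. As $\kappa_\bl(x,\cdot)$ is continuous,
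\begin{equation}\label{eq:countable}
\sup_{t\in R}\ell(x,t)=\sup_{t\in R'}\ell(x,t)\qquad\text{for all }x\in J .
\end{equation}
In particular, $w_\bl$ is measurable. As in \eqref{eq:w}, $w_\bl(x)$ is the maximum of $\hat g-\kappa_\bl(x,\cdot)$ over $[0,1]$. Thus $w_\bl-g(S_0)$ dominates the integrable function $-\kappa_\bl(\cdot,S_0)$, and $W(\bl)\in(-\infty,\infty]$ is well defined.

\emph{Step 1: weak duality.} Let $W(\bl)<\infty$. Let $S:\R\to[0,1]$ be Borel, equal to $1$ on $(-\infty,a)$ and to $0$ on $(b,\infty)$, and such that $\int_J\kappa_\bl(x,S(x))\,\d x<\infty$. Off $J$ we have $\hat g(S)=g(S_0)$ a.e., and on $J$ we have $\hat g(S)\leq w_\bl+\kappa_\bl(\cdot,S)$. Hence the integrand on the left below has an integrable positive part, and
\begin{equation}\label{eq:weak}
\int_\R\big(\hat g(S(x))-g(1)\Id_{\{x<0\}}\big)\,\d x\leq W(\bl)+\int_J\kappa_\bl(x,S(x))\,\d x .
\end{equation}
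Take $S=S_G$, where all $D_i(G)$ are finite. By Lemma~\ref{lem:level}(ii), $H_g(G)\leq H_{\hat g}(G)\leq W(\bl)+\bl\cdot D(G)$. The same decomposition yields the identity
\begin{equation}\label{eq:gap}
\bl\cdot\be+W(\bl)-H_g(G)=\bl\cdot\big(\be-D(G)\big)+\int_J\big(w_\bl(x)-\ell(x,S_G(x))\big)\,\d x .
\end{equation}

\emph{Step 2: gluing.} Let $\bl\in[0,\infty)^m$ be arbitrary and $\Lambda:=\sup_{G\in\mathcal X}\{H_g(G)-\bl\cdot D(G)\}$. We show that $\Lambda\geq W(\bl)$. Let $K=[x_-,x_+]\subseteq I$, with $x_-<x_+$, have positive probability under $G_0$, and put
\[
R_K:=\big[S_0(x_+),S_0(x_--)\big]\cap(0,1).
\]
For a finite nonempty $P\subseteq R_K$, let $\sigma(x)$ be the largest maximizer of $\ell(x,\cdot)$ over $P$. By Lemma~\ref{lem:exchange}, with $f=g$ on $P$ and $f=-\infty$ elsewhere, $\sigma$ is non-increasing on $J$. Define $S(x):=\sigma(x+)$ for $x\in[x_-,x_+)$ and $S(x):=S_0(x)$ otherwise. By the choice of $R_K$, $S$ is non-increasing and right-continuous. It is the survival function of a distribution $G$ that coincides with $G_0$ outside $K$, so that $G\in\M(I)$.

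Almost everywhere on $K$, $\kappa_i(x,S(x))\leq\sum_{t\in P}\kappa_i(x,t)$, and this bound is integrable by Lemma~\ref{lem:level}(i). Since $g$ is bounded, $G\in\mathcal X$. Therefore
\[
\Lambda\geq H_g(G_0)+\int_{J\cap K}\Big(\max_{t\in P}\ell(x,t)-g(S_0(x))\Big)\,\d x+\int_{J\setminus K}\big(\ell(x,S_0(x))-g(S_0(x))\big)\,\d x .
\]
Let $P$ increase to the countable set $R_K'$ of \eqref{eq:countable}. By monotone convergence,
\begin{equation}\label{eq:glue}
\Lambda\geq H_g(G_0)+\int_J\big(\ell_K(x)-g(S_0(x))\big)\,\d x,
\end{equation}
where $\ell_K(x):=\sup_{t\in R_K}\ell(x,t)$ for $x\in K$ and $\ell_K(x):=\ell(x,S_0(x))$ for $x\notin K$.

For $x\in J\cap K$, the number $S_0(x)$ either belongs to $R_K$, or equals $0$ or $1$ and is a limit of points of $R_K$. As $g$ is continuous at $0$ and $1$, we get $\ell_K(x)\geq\ell(x,S_0(x))$ in both cases. Hence $\ell_K$ increases with $K$. Along a sequence $K\uparrow I$ we have $R_K\uparrow(0,1)$, and so $\ell_K\uparrow w_\bl$ on $J$. Monotone convergence in \eqref{eq:glue} gives $\Lambda\geq W(\bl)$. With Step~1, this proves $\Lambda=W(\bl)$ and the first claim of (i).

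\emph{Step 3: convexity.} Put $\tilde g(u):=g(1-u)-g(1)\Id_{\{u<1/2\}}$, which vanishes at $0$ and $1$. Since $G(x)<1/2$ if and only if $x<\Ginv(1/2)$, the integrand in \eqref{eq:H} equals $\tilde g(G(x))+g(1)(\Id_{\{x<\Ginv(1/2)\}}-\Id_{\{x<0\}})$. Moreover, $\Leb\{x:u\leq G(x)<v\}=\Ginv(v)-\Ginv(u)$ for $0<u<v<1$. So, on $(0,1)$, the image of the Lebesgue measure under $G$ is the Stieltjes measure $\d\Ginv$. It follows that $H_g(G)$ is finite if and only if $\tilde g\in L^1(\d\Ginv)$, and then
\[
H_g(G)=g(1)\Ginv(1/2)+\int_{(0,1)}\tilde g\,\d\Ginv .
\]
By Lemma~\ref{lem:level}(ii), each $D_i$ is convex in $\Ginv$. Hence $\{\Ginv:G\in\mathcal X\}$ is convex, and $H_g$ is affine on it.

\emph{Step 4: strong duality.} Let $v$ be the supremum of $H_g$ over $\mathcal X\cap\M_\be$. By Step~1,
\[
H_g(G_0)\leq v\leq V_g(\be)\leq V_{\hat g}(\be)\leq\bl\cdot\be+W(\bl)\qquad\text{for all }\bl .
\]
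If $v=\infty$, this proves (i). Otherwise we use the multiplier theorem in \citet[Section~8.3, Theorem~1]{Luen}. It concerns a concave function on a convex set, maximized under finitely many real-valued convex constraints that have a strictly feasible point. If the supremum is finite, it equals the supremum of the Lagrangian for some non-negative multiplier. By Step~3 the theorem applies on $\mathcal X$, and by Step~2 it gives $v=\bl^*\cdot\be+W(\bl^*)$ for some $\bl^*$. This proves (i).

For $G\in\M_\be$, all terms on the right of \eqref{eq:gap} are non-negative, which gives the characterization in (ii). By this characterization, the survival function of a maximizer maximizes $\hat g-\kappa_{\bl^*}(x,\cdot)$ for a.e.\ $x$. Uniqueness then follows from Lemma~\ref{lem:exchange}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:VaR}]
For $g=\Id_{(1-\alpha,1]}$ we have $\hat g=\Id_{[1-\alpha,1]}$, $H_g(G)=\Ginv(\alpha)$ and $H_{\hat g}(G)=\Ginv_+(\alpha)$. So the first two suprema agree by Theorem~\ref{thm:inter}. The limit exists by monotonicity in $h$ and is at least $V_g(\be)$. Let $r$ be a real number below it and let $h_n\downarrow0$. There are $G_n\in\M_\be$ with $\mathrm{RVaR}_{\alpha,\alpha+h_n}(G_n)>r$, and hence $S_{G_n}(r)>1-\alpha-h_n$. By Helly's theorem, a subsequence of $S_{G_n}$ converges pointwise to a non-increasing $S$, and $S\geq1-\alpha$ on $(-\infty,r]$. By Fatou's lemma, $\int_J\kappa_i(x,S(x))\,\d x\leq\ep_i$ for all $i$. The left-hand side of \eqref{eq:weak} is at least $r$, so that $r\leq\bl\cdot\be+W(\bl)$ for all $\bl$. Thus $r\leq V_g(\be)$.

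For the infima, take $g=-\Id_{[1-\alpha,1]}$, so that $\hat g=-\Id_{(1-\alpha,1]}$. If $r$ exceeds the limit, the same argument gives an $S$ with $S\leq1-\alpha$ on $[r,\infty)$. The left-hand side of \eqref{eq:weak} is then at least $-r$, so that $-r\leq V_g(\be)=-\inf_{G\in\M_\be}\Ginv_+(\alpha)$.
\end{proof}

\subsection{Remaining proofs for Section~\ref{sec:general}}

For worst-case expectations, the link between non-attainment and a multiplier at the boundary of the domain of the dual function is known; see \citet{GK} for Wasserstein balls and \citet{BC} for divergence balls. The analysis below follows the same pattern.

\begin{proof}[Proof of Proposition~\ref{prop:mult}]
The claims on $\sigma_\lambda$ and $G_\lambda$ follow from Lemmas~\ref{lem:exchange}, \ref{lem:proper} and~\ref{lem:level}(ii). Put $k_\lambda(x):=\kappa(x,\sigma_\lambda(x))$. For $0<\mu<\lambda$, inserting each maximizer into the other problem gives
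\begin{equation}\label{eq:sandwich}
(\lambda-\mu)k_\lambda(x)\leq w_\mu(x)-w_\lambda(x)\leq(\lambda-\mu)k_\mu(x).
\end{equation}
So $k_\lambda(x)$ and $d(\lambda)$ are non-increasing in $\lambda$. For $\bar\lambda<\mu<\lambda$, integration gives $(\lambda-\mu)d(\lambda)\leq W(\mu)-H_g(F)<\infty$. Hence $d$ is finite on $(\bar\lambda,\infty)$ and tends to $0$ at infinity.

Fix $\lambda>0$ and a point $x$ at which the maximizer is unique. The map $\mu\mapsto w_\mu(x)$ is finite and convex on $(0,\infty)$, hence continuous. By upper semicontinuity, every limit point of $\sigma_\mu(x)$ as $\mu\to\lambda$ is a maximizer for $\lambda$. So $\sigma_\mu(x)\to\sigma_\lambda(x)$ and $k_\mu(x)\to k_\lambda(x)$. Monotone convergence gives the right-continuity of $d$ at $\lambda$. For $\lambda>\bar\lambda$, dominated convergence gives its left-continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
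As $H_g(F)\leq H_{\hat g}(F)\leq V_g(\ep)<\infty$, Theorem~\ref{thm:main} also applies to $\hat g$, with the same $w_\lambda$ and $W$.

(i) A $\lambda^*>0$ with $d(\lambda^*)=\ep$ exists by Proposition~\ref{prop:mult}; for $\ep=\bar\ep$ take $\lambda^*=\bar\lambda$. For any such $\lambda^*$, $G_{\lambda^*}\in\M_\ep$. Integrating $\hat g(\sigma_{\lambda^*})=w_{\lambda^*}+\lambda^*k_{\lambda^*}$ gives $H_{\hat g}(G_{\lambda^*})=\lambda^*\ep+W(\lambda^*)$. By \eqref{eq:dual}, $\lambda^*$ is a minimizer and $G_{\lambda^*}$ maximizes $H_{\hat g}$. It is the only maximizer by Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:mult}. Every maximizer of $H_g$ also maximizes $H_{\hat g}$, and $H_g(G_{\lambda^*})=H_{\hat g}(G_{\lambda^*})$ is equivalent to \eqref{eq:attain}.

Now let $\ep\geq\bar\ep$. By \eqref{eq:sandwich}, $W(\mu)-W(\lambda)\leq(\lambda-\mu)\ep$ for $\bar\lambda<\mu<\lambda$, so that $\lambda\ep+W(\lambda)$ is non-decreasing on $(\bar\lambda,\infty)$. The first expression in \eqref{eq:w} shows that $w_\mu\uparrow w_{\bar\lambda}$ as $\mu\downarrow\bar\lambda$, and so $W(\mu)\uparrow W(\bar\lambda)$. Hence $\bar\lambda$ attains the minimum in \eqref{eq:dual}. This gives the values in (ii) and (iii).

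(ii) By Theorem~\ref{thm:main}(ii), a maximizer of $H_g$ or $H_{\hat g}$ would equal $G_{\bar\lambda}$ and have cost $\ep$. But its cost is $d(\bar\lambda)=\bar\ep<\ep$.

(iii) Since $w_0\equiv\sup g$, the maximizers are the $G\in\M_\ep$ with $S_G(x)\in Z$ for a.e.\ $x\in J$. For such a $G$, Lemma~\ref{lem:level}(ii) gives $\ep\geq\T_c(G,F)\geq\ep_Z$. If $\ep=\ep_Z$, then $S_G(x)$ attains $\inf_{t\in Z}\kappa(x,t)$ for a.e.\ $x$. This proves necessity.

Conversely, let $\ep\geq\ep_Z$. Apply Lemma~\ref{lem:exchange} with $f=0$ on the closure $\overline Z$ and $f=-\infty$ elsewhere. The set $J_f$ has full measure because $\ep_Z<\infty$. With Lemma~\ref{lem:proper}, we obtain $G\in\M(I)$ such that $S_G(x)$ is the unique minimizer of $\kappa(x,\cdot)$ over $\overline Z$ for a.e.\ $x$, and $\T_c(G,F)=\ep_Z$. If the infimum over $Z$ is attained a.e., then $S_G\in Z$ a.e.\ by uniqueness, and $G$ is a maximizer.

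If $\ep>\ep_Z$, we round the values of $S_G$ to points of $Z$. The set $E$ of all $t$ with $\Leb\{S_G=t\}>0$ is countable. Choose an increasing sequence $(r_j)_{j\in\mathbb Z}$ in $(0,1)\setminus E$ with limits $0$ and $1$. The set $J_j:=\{x\in J:r_j<S_G(x)<r_{j+1}\}$ lies in the compact interval $[\Ginv(1-r_{j+1}),\Ginv(1-r_j)]\subseteq I$. Split $(r_j,r_{j+1})$ into open cells by finitely many points outside $E$, and select a point of $Z$ in every cell that meets $Z$. For a.e.\ $x\in J_j$, the value $S_G(x)\in\overline Z$ lies in an open cell, which therefore meets $Z$. Let $\sigma(x)$ be the point selected in that cell.

By Lemma~\ref{lem:level}(i), $\kappa(x,\sigma(x))\leq\kappa(x,r_j)+\kappa(x,r_{j+1})$, and this bound is integrable over $J_j$. So $\int_{J_j}\kappa(x,\sigma(x))\,\d x\to\int_{J_j}\kappa(x,S_G(x))\,\d x$ as the mesh tends to $0$. Choose the meshes so that the errors, summed over $j$, do not exceed $\ep-\ep_Z$. Where $S_G(x)\in\{0,1\}$, put $\sigma(x):=S_G(x)$; note that $\overline Z\cap\{0,1\}\subseteq Z$, as $g$ is continuous at $0$ and $1$. On a set of full measure, $\sigma$ is then non-increasing with values in $Z$, and $\int_J\kappa(x,\sigma(x))\,\d x\leq\ep$. Lemma~\ref{lem:proper} yields a maximizer.

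Finally, let $g$ be upper semicontinuous. Then $Z$ is compact and nonempty, so the infimum over $Z$ is attained. Comparing $\sigma_\lambda(x)$ with the points of $Z$ in \eqref{eq:w} gives $k_\lambda(x)\leq\min_{t\in Z}\kappa(x,t)$. As $\lambda\downarrow0$, we have $g(\sigma_\lambda(x))\geq w_\lambda(x)\to\sup g$, so that all limit points of $\sigma_\lambda(x)$ lie in $Z$. Hence $k_\lambda(x)\uparrow\min_{t\in Z}\kappa(x,t)$, and $\bar\ep=\ep_Z$ by monotone convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
In both cases $\lambda^*$ is positive and attains the minimum in \eqref{eq:dual}. By \eqref{eq:gap} and $g\leq\hat g$, we get $\T_c(G_n,F)\to\ep$ and
\[
w_{\lambda^*}-\hat g(S_{G_n})+\lambda^*\kappa(\cdot,S_{G_n})\to0\qquad\text{in }L^1(J).
\]
Every subsequence has a further subsequence along which this convergence holds a.e. Along it, for a.e.\ $x$, every limit point of $S_{G_n}(x)$ is a maximizer in \eqref{eq:w} and so equals $S_{G_{\lambda^*}}(x)$. This proves weak convergence. Consequently $\Ginv_n\to\Ginv_{\lambda^*}$ and $c(\Ginv_n,\Finv)\to c(\Ginv_{\lambda^*},\Finv)$ a.e. In case (i) the integrals of these non-negative functions converge too, and Scheff\'e's lemma gives convergence in $L^1(0,1)$.
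\end{proof}

\subsection{Proofs for Section~\ref{sec:bregman}}

\begin{proof}[Proof of Proposition~\ref{prop:quantile}]
Fix $x\in J$, and put $z:=\lambda\phi'(x)$ and $t:=\sigma_\lambda(x)$. Since $c'(x,y)=\phi'(x)-\phi'(y)$, the functions $g(s)-\lambda\kappa(x,s)$ and $g_\lambda(s)-zs$ differ by a constant on $(0,1)$. So the latter is bounded above, and it has a maximizing sequence $s_n\to t$. Its least concave majorant $\overline g_\lambda(s)-zs$ has the same supremum, so that $(s_n)$ is maximizing for it as well. By concavity, the majorant is non-decreasing on $(0,t)$ and non-increasing on $(t,1)$. Therefore
\[
\Leb\{Q_\lambda>x\}=\Leb\{\partial_+\overline g_\lambda>z\}\leq t\leq\Leb\{\partial_+\overline g_\lambda\geq z\}=\Leb\{Q_\lambda\geq x\}.
\]
The outer terms agree for all but countably many $x$. The second claim follows because $Q_\lambda$ is non-decreasing and left-continuous.
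\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orlicz}]
A translation changes $H_g$ by a constant, and adding an affine function to $\phi$ does not change $B_\phi$. So we may assume $x_0=0$ and $\phi(0)=\phi'(0)=0$. Then $\Psi$ is the conjugate of $\phi\geq0$, and
\begin{equation}\label{eq:Psi}
\Psi(z)=\int_0^b(z-\phi'(x))_+\,\d x+\int_a^0(\phi'(x)-z)_+\,\d x=\int_0^z\psi(s)\,\d s .
\end{equation}

(i) First let $F=\delta_0$. Then $\kappa(x,t)=t\phi'(x)$ for $x\geq0$ and $\kappa(x,t)=(t-1)\phi'(x)$ for $x<0$. As these functions are affine in $t$, we may replace $g$ by $\overline g$ in \eqref{eq:w}. The integrand of \eqref{eq:W} then equals $\int_0^1(\overline g'(t)-\lambda\phi'(x))_+\,\d t$ for $x\geq0$ and $\int_0^1(\lambda\phi'(x)-\overline g'(t))_+\,\d t$ for $x<0$. By Tonelli's theorem and \eqref{eq:Psi},
\begin{equation}\label{eq:Wdirac}
W(\lambda)=\lambda\int_0^1\Psi\big(\overline g'(t)/\lambda\big)\,\d t,\qquad\lambda>0,
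\end{equation}
which proves (i) for this reference.

Now let $F$ satisfy \eqref{eq:moment}. Put $\eta:=\phi'(\Finv)$, $D(G):=\DB_\phi(G,F)$ and $\Phi(G):=\DB_\phi(G,\delta_0)=\int_0^1\phi(\Ginv)\,\d u$. We claim that
\begin{equation}\label{eq:equiv}
\Phi\leq C(1+D)\qquad\text{and}\qquad D\leq C(1+\Phi)\qquad\text{on }\M(I).
\end{equation}
Pointwise, $B_\phi(\Ginv,\Finv)=\phi(\Ginv)+\Psi(\eta)-\Ginv\eta$. By Young's inequality, $\Ginv\eta\leq\theta^{-1}(\phi(\Ginv)+\Psi(\theta\eta))$, which gives the first bound. For the second, let $\Phi(G)<\infty$. Strict convexity gives $|x|\leq C(1+\phi(x))$, and $0\in J$ gives $|z|\leq C(1+\Psi(z))$. So $\Ginv$, $\eta$ and $\Psi(\eta)\leq\Psi(\theta\eta)$ are integrable. As $\Ginv$ and $\eta$ are non-decreasing, Chebyshev's integral inequality gives $\int\Ginv\eta\geq\int\Ginv\int\eta\geq-C(1+\Phi(G))$, and the second bound follows.

By Theorem~\ref{thm:main}(i), $W(\lambda)$ is finite exactly when $H_g-\lambda D$ is bounded above on $\{D<\infty\}$, and likewise for $\delta_0$ and $\Phi$. By \eqref{eq:equiv}, each of the two critical multipliers is at most $C$ times the other. This proves (i).

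(ii) Assume (a) and let $F$ and $g$ be as in (b), with $V_g(\ep)<\infty$. Since $\Psi(\phi'(y))=B_\phi(0,y)$, condition \eqref{eq:moment} holds with $\theta=2$. By (i), $\int_0^1\Psi(\tau\overline g')\,\d t$ is finite for some $\tau>0$, and by (a) it is then finite for all $\tau>0$. So $\bar\lambda=0$, and (b) follows from Theorem~\ref{thm:attain}(i) and (iii). Statement (c) is a special case of (b), as concave members of $\GG$ are continuous.

Suppose that (a) fails. We adapt a classical construction from the theory of Orlicz spaces \citep{KR}. We may assume that (a) fails on $z>0$; the other case is symmetric and leads to a non-increasing $g$. For $\vartheta>1$ and $z>0$, \eqref{eq:Psi} gives $(\vartheta-1)z\psi(z)\leq\Psi(\vartheta z)$. A bound $\Psi(\vartheta^2z)\leq C(1+z\psi(z))$ for all $z>0$ would thus give $\Psi(\vartheta z)\leq C(1+\Psi(z))$ for all $z>0$, and by iteration (a) on $z>0$. Hence, for every $n\geq1$, there is a $z_n>0$ with
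\[
\Psi\big((1+1/n)z_n\big)>2^n\big(1+z_n\psi(z_n)\big).
\]
In particular, $\psi(z_n)$ is finite, and so it belongs to $I$. Let $\gamma\geq0$ be the non-increasing function on $(0,1)$ whose distribution has mass $2^{-n}/(1+z_n\psi(z_n))$ at $z_n$, for $n\geq1$, and the remaining mass at $0$. By the equality case of Young's inequality,
\[
\int_0^1\Psi(\gamma)\,\d t+\int_0^1\phi(\psi(\gamma))\,\d t=\int_0^1\gamma\,\psi(\gamma)\,\d t\leq1,
\]
whereas $\int_0^1\Psi(\gamma/\lambda)\,\d t=\infty$ for every $\lambda\in(0,1)$. Thus $\gamma$ is integrable, and $g(t):=\int_0^t\gamma(s)\,\d s$ is a concave non-decreasing member of $\GG$. For $F=\delta_0$, \eqref{eq:Wdirac} gives $\bar\lambda=1$, and Propositions~\ref{prop:mult} and~\ref{prop:quantile} give $\bar\ep=d(1)=\int_0^1\phi(\psi(\gamma))\,\d t\leq1$. By Theorem~\ref{thm:attain}(ii), $V_g(\ep)$ is finite and not attained for $\ep>1$. So (c) fails.
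\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(i) Take $x_0=0$. The function $B_\phi(\cdot,0)$ has two-sided $p$-growth. So $\Psi$ has two-sided growth of order $p/(p-1)$ and satisfies the doubling condition. By convexity,
\[
\Psi\big(\phi'(y)-\phi'(0)\big)=B_\phi(0,y)\leq\phi(2y)-2\phi(y)+\phi(0)\leq C(1+|y|^p).
\]
Hence \eqref{eq:moment} holds, and Theorem~\ref{thm:orlicz}(i) gives the criterion and $\bar\lambda=0$. If $\bar\ep<\infty$, then $W(0)=\int_\R(\sup g-g(1)\Id_{\{x<0\}})\,\d x$ is finite by Theorem~\ref{thm:attain}(iii). This forces $\sup g=g(1)=0$.

(ii), (iii) For $\phi(x)=e^x$ and $x_0=0$, we have $\Psi(z)=(1+z)\log(1+z)-z$ for $z\geq-1$ and $\Psi(z)=\infty$ otherwise. For $\phi(x)=x\log x$ and $x_0=1$, we have $\Psi(z)=e^z-1-z$. The assumptions on $Y$ give \eqref{eq:moment} for $\theta$ close to $1$, and Theorem~\ref{thm:orlicz}(i) applies.

(iv) Denote the supremum by $\lambda_1$. Here $c'(x,y)=1/y-1/x$, so that $\kappa(x,t)\leq A(t)$ for $0<t<1$ and $x\geq q(t)$. If $0\leq\lambda<\lambda_1$, there is a $t$ with $w_\lambda(x)\geq g(t)-\lambda A(t)>0$ for all large $x$, and hence $W(\lambda)=\infty$. Let $\lambda>\lambda_1$. Then $g\leq\lambda_1A$ on $[0,1]$. For $G$ with $\DB_\phi(G,F)<\infty$ and $r:=\Ginv/\Finv$, Tonelli's theorem gives $H_g(G)\leq\lambda_1\int_0^\infty A(S_G(x))\,\d x=\lambda_1\int_0^1r\,\d u$. Therefore
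\[
H_g(G)-\lambda\DB_\phi(G,F)\leq\int_0^1\big(\lambda_1r-\lambda(r-1-\log r)\big)\,\d u\leq-\lambda\log(1-\lambda_1/\lambda),
\]
and $W(\lambda)<\infty$ by Theorem~\ref{thm:main}(i).
\end{proof}

\subsection{Proof for Section~\ref{sec:converse}}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Theorem~\ref{thm:main} shows that (a) implies (b). An infimum of affine functions is concave, so (b) implies (c). Assume (c). It then also holds for the reflected cost $c(-x,-y)$, because reflecting the loss amounts to replacing $g(t)$ by $g(1-t)-g(1)$.

\emph{Step 1: a two-dimensional problem.} Fix $y_1\leq y_2$ and let $F:=\frac23\delta_{y_1}+\frac13\delta_{y_2}$. Put $\rho_j(x):=\min_{x'\geq x}c(x',y_j)$ for $j=1,2$. This function is continuous and non-decreasing, vanishes exactly on $(-\infty,y_j]$ and tends to $\infty$. For $\xi\in\R^2$, put
\[
f_0(\xi):=\rho_1(\xi_1)+\rho_1(\xi_2),\quad f_1(\xi):=\rho_2(\xi_1)+\rho_1(\xi_2),\quad f_2(\xi):=\rho_1(\xi_1)+\rho_2(\xi_2).
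\]
For $0\leq z_1\leq z_2$, let $g:=z_1\Id_{[2/3,1]}+z_2\Id_{[1/3,1]}$, so that $H_g(G)=z_1\Ginv_+(1/3)+z_2\Ginv_+(2/3)$. Define
\[
v(e):=\max\big\{z\cdot\xi:\ \min_kf_k(\xi)\leq e\big\},\qquad e\geq0 .
\]
The maximum exists, since one may restrict to $\xi_1,\xi_2\geq y_1$. We claim that $v(e)=V_g(e/3)$ for $e>0$.

Let $(X,Y)$ be a coupling of $G$ and $F$. After enlarging the probability space, write $X=\Ginv(U)$ with $U$ uniform. Put $E_k:=\{k/3<U<(k+1)/3\}$ for $k=0,1,2$. For $k=1,2$, we have $X\geq\xi_k:=\Ginv_+(k/3)$ on $E_k$. If $y_1<y_2$, the numbers $\pi_k:=\mathbb P(Y=y_2\mid E_k)$ add up to one, and
\[
3\,\E[c(X,Y)]\geq\sum_{k=1}^2\big((1-\pi_k)\rho_1(\xi_k)+\pi_k\rho_2(\xi_k)\big)=\sum_{k=0}^2\pi_kf_k(\xi)\geq\min_kf_k(\xi).
\]
If $y_1=y_2$, the $f_k$ coincide and the same bound holds. So $V_g(e/3)\leq v(e)$.

Conversely, view $F$ as three atoms of mass $1/3$. Given $\xi$ and $k$, two of them can be moved to positions at least $\xi_1$ and $\xi_2$ at total cost $f_k(\xi)/3$. The resulting $G$ satisfies $H_g(G)\geq z_1\min(\xi_1,\xi_2)+z_2\max(\xi_1,\xi_2)\geq z\cdot\xi$. This proves the claim. By (c), $v$ is concave on $(0,\infty)$. Being non-decreasing, it is concave on $[0,\infty)$.

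\emph{Step 2: convexity.} Take $z=(0,1)$ and put $\rho:=\min(\rho_1,\rho_2)$. Then $v(e)=\max\{x:\rho(x)\leq e\}$. The epigraph of $\rho$ is therefore the convex set $\{(x,e):e\geq0,\ x\leq v(e)\}$, so $\rho$ is convex. For $y_1=y_2=y$, it follows that $\rho_1$ is convex and hence strictly increasing on $[y,\infty)$. For $x\geq y$, the minimum defining $\rho_1(x)$ can then only be attained at $x'=x$. So $c(\cdot,y)$ is convex on $[y,\infty)$, and by reflection on $(-\infty,y]$. As it is minimal at $y$, it is convex on $\R$. In particular, $\rho_j(x)=c(\max(x,y_j),y_j)$ is convex.

\emph{Step 3: comparison of the conjugates.} Let $y_1<y_2$, $L_j:=\lim_{x\to\infty}\rho_j(x)/x\in(0,\infty]$ and $L:=\min(L_1,L_2)$. The conjugate $h_j$ of $\rho_j$ is finite, convex and continuous on $[0,L_j)$. It vanishes at $0$ and has right derivative $y_j$ there. So $\Delta:=h_2-h_1$ is positive immediately to the right of $0$. Let $N$ be the countable set of points of $(0,L)$ at which $h_1$ or $h_2$ is not differentiable. We claim that $\Delta$ is non-decreasing on $[0,L)$.

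Otherwise there are $0<s<s'<L$ with $\Delta(s)=\max_{[0,s']}\Delta>\max\{\Delta(s'),0\}$. As $\Delta$ is locally Lipschitz on $(0,L)$, it maps $N\cup\{\Delta'=0\}$ to a null set. Choose $r$ outside this null set with $\max\{\Delta(s'),0\}<r<\Delta(s)$. Let $z_1$ be the smallest solution of $\Delta=r$, and $z_2$ the smallest solution above $s$. Then $0<z_1<z_2<L$, neither point is in $N$, and $\Delta'(z_1)>0>\Delta'(z_2)$.

Apply Step~1 with this $z$, and put $M:=h_1(z_1)+h_1(z_2)+r$. The supremum of $z\cdot\xi-f_k(\xi)$ over $\R^2$ is $M-r<M$ for $k=0$. For $k=1$ and $k=2$ it is $M$, and it is attained only at
\[
\xi^{(1)}=\big(h_2'(z_1),h_1'(z_2)\big)\qquad\text{and}\qquad\xi^{(2)}=\big(h_1'(z_1),h_2'(z_2)\big),
\]
respectively. Hence $v(e)-e\leq M$, with equality exactly at $e_k:=f_k(\xi^{(k)})=z\cdot\xi^{(k)}-M$, $k=1,2$. But
\[
e_1-e_2=z_1\Delta'(z_1)-z_2\Delta'(z_2)>0 .
\]
So the concave function $v(e)-e$ has exactly two maximizers, which is impossible. This proves the claim.

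\emph{Step 4: $L_2\leq L_1$.} If $L_1<L_2$, then $\rho=\rho_1$ near every sufficiently large $x$. Let $s\in(0,L_1]$ be the right derivative of $\rho_1$ at such an $x$. As $\rho$ is convex by Step~2 and $\rho\leq\rho_2$,
\[
h_1(s)=sx-\rho(x)=\sup_{x'}\{sx'-\rho(x')\}\geq h_2(s).
\]
By Step~3, however, $h_2\geq h_1+\Delta(s/2)$ on $[s/2,s)$, with $\Delta(s/2)>0$. Being convex and lower semicontinuous, $h_1$ and $h_2$ are continuous from the left at $s$. Thus $h_2(s)>h_1(s)$, a contradiction.

\emph{Step 5: submodularity.} Suppose that $c'(x,y_1)<c'(x,y_2)$ for some $x\geq y_2$. Choose $s\notin N$ strictly between these numbers; then $0<s<L_2=L$. As $c'(\cdot,y_1)$ is right-continuous, $h_1'(s)>x\geq h_2'(s)$, contrary to Step~3. For $y_1\leq x<y_2$, we have $c'(x,y_1)\geq0\geq c'(x,y_2)$. So $c(\cdot,y_1)-c(\cdot,y_2)$ is non-decreasing on $[y_1,\infty)$. By reflection, it is also non-decreasing on $(-\infty,y_2]$, and hence on $\R$. Thus $c$ is submodular, and (a) holds.
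\end{proof}

\end{document}
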